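# Statistical Inference under Performativity: A Short Proof of the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is repeatedly refitted to data generated under its own deployment, the error of each fit perturbs the law of the next sample. Gao, Wen, Zhong, Lei, Su and Deng (2026) proved that repeated empirical risk minimization is asymptotically normal at every fixed round, with a covariance that obeys a linear recursion. We give a short, elementary proof of this theorem. The first-order condition expresses the error exactly as an inverse averaged Hessian times the sample mean of one fixed function. The textbook characteristic-function computation, with one additional Cauchy–Schwarz inequality, then handles the feedback. No empirical process theory or separate consistency theorem is needed. The proof works under weaker assumptions than the original, and it also gives the companion central limit theorems for repeated gradient descent and prediction-powered inference.

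## 1 Introduction

A predictor that guides decisions can change the population on which it is later retrained. A pricing rule, for instance, affects which customers remain in the market. Perdomo et al. (2020) describe this *performativity* by a map that assigns a data distribution $\mathcal D(\theta)$ to each deployed parameter $\theta$. With $n$ observations per round, retraining produces estimates $\widehat\theta_t$ that fluctuate around a deterministic trajectory $\theta_t$.

The main theorem of Gao et al. (2026, Theorem 3.2) gives the Gaussian limit of $\sqrt n(\widehat\theta_t-\theta_t)$, on which their confidence regions rest. The obstacle is that the sampling law $\mathcal D(\widehat\theta_t)$ is random and changes with $n$. They overcome it by rebuilding the consistency, rate and local expansion steps of M-estimation uniformly over the deployed parameter. This leads us to ask: *how much of this uniform theory does the result need?*

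It suffices to understand the sample mean of a fixed function.

**Our contributions.**

1. **An elementary proof for repeated risk minimization.** We prove the theorem (Theorem 3.2 below), including the formula for the Jacobian in its covariance, from two short lemmas. Beyond calculus and the Cauchy–Schwarz inequality, we use only dominated convergence, Lévy's continuity theorem and Slutsky's lemma. The complete argument is in Appendix B.1.

2. **Weaker assumptions.** We do not use third moments, Wasserstein sensitivity, smoothness in the observation, or continuous differentiability of the population gradient. The score may be unbounded, so Gaussian location families are covered.

3. **The companion limit theorems.** The same two lemmas handle repeated gradient descent (Section 4) and prediction-powered inference (Appendix A).

### 1.1 Related Work

**Inference in performativity.** The fixed-round theorem first appeared in Li et al. (2025), under a contraction condition. They prove consistency, derive the conditional limit of each error given the preceding one, and pass to the marginal law by induction with characteristic functions. We keep that induction. Zhang, Hou and Zhang (2026) extend the theorem to several players, also under a contraction condition, and prove efficiency. The version of Gao et al. (2026) requires no contraction. Their proof includes a limit theorem for sample means under third-moment and continuity conditions, which is the closest precursor of our Lemma B.1.

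**M-estimation.** Expanding the estimating equation goes back to Cramér (1946), and the form with an integrated Hessian appears in Ferguson (1996). Lemma B.2 is a standard modulus-of-continuity argument; compare Newey and McFadden (1994, Lemma 4.3). Hjort and Pollard (1993) stress that convexity can remove the need for a separate consistency proof.

**Local asymptotics and batched experiments.** The mean shift in Lemma B.1 is the one given by Le Cam's third lemma (van der Vaart, 1998, Chapter 6). We obtain it directly, for a random local parameter. Batch-by-batch Gaussian limits also appear in adaptive experimentation (Hirano and Porter, 2023; Che and Namkoong, 2023). Our tools are therefore classical, and our contribution is the reduction of the performative theorem to them. The proofs invoke no result from the works cited here.

## 2 Background and Setup

Let $\ell(z;\theta)$ be a loss, measurable in $z\in\mathcal Z$, with parameter $\theta\in\mathbb R^d$. We write $\ell_\theta=\ell(\cdot\,;\theta)$, and $\nabla\ell_\theta$ and $\nabla^2\ell_\theta$ for its derivatives in $\theta$. For a measure $Q$, we write $Q\varphi=\int\varphi\,dQ$.

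Both algorithms start from a deterministic $\widehat\theta_0=\theta_0$. Given the history $\mathcal F_t$ before round $t$, which determines $\widehat\theta_t$, batch $t$ consists of $n$ independent draws from $\mathcal D(\widehat\theta_t)$. Its empirical measure is $P_{t,n}$.

### 2.1 Repeated Risk Minimization

Put $G(\vartheta)=\arg\min_\theta\mathcal D(\vartheta)\ell_\theta$. Repeated risk minimization (RRM) and its empirical version (RERM) are
$$
\theta_{t+1}=G(\theta_t),\qquad \widehat\theta_{t+1}=\arg\min_\theta P_{t,n}\ell_\theta .
$$

### 2.2 Repeated Gradient Descent

Put $S(\theta)=\mathcal D(\theta)\nabla\ell_\theta$ and fix $\alpha>0$. Repeated gradient descent (RGD) and its empirical version (REGD) are
$$
\theta_{t+1}=\theta_t-\alpha S(\theta_t),\qquad
\widehat\theta_{t+1}=\widehat\theta_t-\alpha P_{t,n}\nabla\ell_{\widehat\theta_t}.
$$

### 2.3 Assumptions and Notation

**Assumption 2.1 (Loss).** Each $\ell(z;\cdot)$ is twice continuously differentiable, and $\gamma I_d\preceq\nabla^2\ell\preceq\beta I_d$ for constants $0<\gamma\le\beta<\infty$. For all $\vartheta$ and $\theta$, the function $|\ell_\theta|+\|\nabla\ell_\theta\|^2$ is $\mathcal D(\vartheta)$-integrable.

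**Assumption 2.2 (Distribution map).** The laws $\mathcal D(\theta)$ have positive, jointly measurable densities $p(z;\theta)$ with respect to a common measure. For each $a\in\mathbb R^d$ there is a score $s_a\in L^2(\mathcal D(a))^d$ such that, as $\vartheta\to a$,
$$
\rho_a(\vartheta):=\Bigl\|\frac{p(\cdot\,;\vartheta)}{p(\cdot\,;a)}-1-s_a^\top(\vartheta-a)\Bigr\|_{L^2(\mathcal D(a))}=o(\|\vartheta-a\|).
$$

**Remark 2.3 (The original hypotheses imply ours).** Gao et al. work under their Assumptions 2.3 and 2.4.

Their Assumption 2.3(c, d) says that the loss is twice continuously differentiable, $\beta$-smooth and $\gamma$-strongly convex, which gives our Hessian bounds. Parts (a, b) provide square-integrable envelopes for the loss and its Lipschitz constant on each compact set. Taking a closed ball with $\vartheta$ and $\theta$ in its interior gives our integrability condition.

Their Assumption 2.4(a) says that the densities are positive and differentiable in $\theta$, with $\nabla_\theta\log p$ bounded uniformly in $z$ on compact sets. Take $s_a=\nabla_\theta\log p(\cdot\,;a)$, and let $L$ be the bound on the closed unit ball around $a$. On this ball the density ratio is at most $e^L$, so its gradient has norm at most $Le^L$. Hence the function inside the norm defining $\rho_a$, divided by $\|\vartheta-a\|$, is bounded by $Le^L+L$. It tends to zero pointwise, and dominated convergence gives Assumption 2.2.

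**Notation.** Unmarked norms are Euclidean or spectral. Limits are taken as $n\to\infty$ with $t$ fixed. We set
$$
H_\vartheta(\theta)=\mathcal D(\vartheta)\nabla^2\ell_\theta,\qquad
\Sigma_\vartheta(\theta)=H_\vartheta(\theta)^{-1}\operatorname{Cov}_{\mathcal D(\vartheta)}(\nabla\ell_\theta)\,H_\vartheta(\theta)^{-1}.
$$

## 3 Statistical Inference for RRM

### 3.1 Central Limit Theorem of RRM

We expand the empirical first-order condition around the deterministic point $\theta_{t+1}$. This gives the exact identity
$$
\sqrt n(\widehat\theta_{t+1}-\theta_{t+1})=-H_n^{-1}\,\sqrt n\,P_{t,n}\nabla\ell_{\theta_{t+1}},
$$
where $H_n\succeq\gamma I_d$ is the empirical Hessian averaged between $\theta_{t+1}$ and $\widehat\theta_{t+1}$. The function $\nabla\ell_{\theta_{t+1}}$ is nonrandom, so earlier rounds affect its sample mean only through the sampling law. To first order, they shift that mean by a linear function of $\widehat\theta_t-\theta_t$. The same linear function determines the derivative of $G$.

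**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, $G$ is differentiable, with*
$$
\nabla G(a)=-H_a(G(a))^{-1}\,\mathcal D(a)\bigl[\nabla\ell_{G(a)}\,s_a^\top\bigr].
$$

**Theorem 3.2 (Central limit theorem for RERM).** *Let Assumptions 2.1 and 2.2 hold. Define $V_0=0$ and*
$$
V_{t+1}=\nabla G(\theta_t)\,V_t\,\nabla G(\theta_t)^\top+\Sigma_{\theta_t}(\theta_{t+1}).
$$
*Then $\sqrt n(\widehat\theta_t-\theta_t)\xrightarrow{d}\mathcal N(0,V_t)$ for every fixed $t$.*

By Remark 2.3, this contains Theorem 3.2 of Gao et al. in full. The map $G$ need not be a contraction, and $V_t$ may be singular.

Our hypotheses are strictly weaker. For $\mathcal D(\theta)=\mathcal N(A\theta,I_d)$ with $A\ne0$, the score $s_a(z)=A^\top(z-Aa)$ is unbounded, so the original assumptions fail. Assumption 2.2 holds because $\rho_a(\vartheta)^2=e^u-1-u$ with $u=\|A(\vartheta-a)\|^2$.

**Comparison with Gao et al. (2026).** The original proof uses seven lemmas, two propositions and several results from empirical process theory. Its steps are replaced as follows.

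| Step | Original proof | This paper |
|---|---|---|
| Consistency | Uniform law of large numbers and tightness of minimizers | $\lVert H_n^{-1}\rVert\le1/\gamma$ |
| Rate $n^{-1/2}$ | Dyadic peeling and a bracketing maximal inequality | The same bound |
| Linearization | Stochastic equicontinuity, a change-of-law expansion and comparison of minimizers | The exact identity and Lemma B.2 |
| Gaussian limit | Locally uniform expansion with third moments and continuity of covariances | Expansion under one fixed law (Lemma B.1) |
| First round | General theorems on M-estimators | The same induction step |

## 4 Statistical Inference for RGD

A gradient step evaluates the empirical gradient at the random point $\widehat\theta_t$. Expanding it around $\theta_t$ again leaves an averaged Hessian and the sample mean of a fixed function. This yields Theorem 4.1 of Gao et al. under our assumptions.

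**Theorem 4.1 (Central limit theorem for REGD).** *Under Assumptions 2.1 and 2.2, $S$ is differentiable, with $\nabla S(a)=H_a(a)+\mathcal D(a)[\nabla\ell_a\,s_a^\top]$. Along the RGD trajectory, define $V_0=0$ and*
$$
V_{t+1}=(I_d-\alpha\nabla S(\theta_t))\,V_t\,(I_d-\alpha\nabla S(\theta_t))^\top+\alpha^2\operatorname{Cov}_{\mathcal D(\theta_t)}(\nabla\ell_{\theta_t}).
$$
*Then the REGD iterates satisfy $\sqrt n(\widehat\theta_t-\theta_t)\xrightarrow{d}\mathcal N(0,V_t)$ for every fixed $t$.*

## 5 Conclusion

At the scale $n^{-1/2}$, performative feedback shifts a sample mean linearly and leaves its fresh Gaussian noise unchanged. Strong convexity transfers this fact to the retrained parameter, and the covariance recursion follows. We have not revisited the score-matching estimators of Gao et al., which estimate the same covariances and can be used unchanged under their stated conditions.

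## Appendix A. Prediction-Powered Inference under Performativity

Let $z=(x,y)$, fix a prediction rule $f$, and put $\ell^f(z;\theta)=\ell((x,f(x));\theta)$. In prediction-powered inference (PPI), round $t$ also supplies $N$ independent covariates from the $x$-marginal of $\mathcal D(\widehat\theta_t)$. Given $\mathcal F_t$, they are independent of the labeled batch. Their empirical measure is $\widetilde P_{t,N}$. For a data-dependent weight $\widehat\lambda_{t+1}\in[0,1]$, the update is
$$
\widehat\theta_{t+1}=\arg\min_\theta\Bigl\{P_{t,n}\ell_\theta+\widehat\lambda_{t+1}(\widetilde P_{t,N}-P_{t,n})\ell^f_\theta\Bigr\}.
$$
The population trajectory remains $\theta_{t+1}=G(\theta_t)$.

**Theorem A.1 (Central limit theorem for PPI).** *Let $\ell$ and $\ell^f$ both satisfy Assumption 2.1, let $\ell-\ell^f$ be convex in $\theta$, and let Assumption 2.2 hold. Suppose that $n/N\to r\in[0,\infty)$ and that $\widehat\lambda_t\xrightarrow{P}\lambda_t$ for constants $\lambda_t$. Then $\sqrt n(\widehat\theta_t-\theta_t)\xrightarrow{d}\mathcal N(0,V_t)$ for every fixed $t$, where $V_0=0$ and*
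$$
V_{t+1}=\nabla G(\theta_t)V_t\nabla G(\theta_t)^\top
+H^{-1}\bigl\{\operatorname{Cov}(g-\lambda_{t+1}g^f)+r\lambda_{t+1}^2\operatorname{Cov}(g^f)\bigr\}H^{-1}.
$$
*Here $g=\nabla\ell_{\theta_{t+1}}$, $g^f=\nabla\ell^f_{\theta_{t+1}}$, $H=H_{\theta_t}(\theta_{t+1})$, and covariances are under $\mathcal D(\theta_t)$.*

This contains Theorem A.1 of Gao et al. Their hypotheses include convexity of $\ell-\ell^f$, $\gamma^f$-strong convexity of $\ell^f$, and moment envelopes for $\ell^f$. The loss $\ell^f$ inherits its smoothness from $\ell$. Remark 2.3 therefore applies to both losses, with $\min(\gamma,\gamma^f)$ in place of $\gamma$.

## Appendix B. Theoretical Details

### B.1 Proofs for Section 3

#### B.1.1 Preparation Lemmas

Fix $a\in\mathbb R^d$, and abbreviate $P=\mathcal D(a)$, $s=s_a$ and $\rho=\rho_a$. For real or complex $\varphi\in L^2(P)$ and $\vartheta$ near $a$, the Cauchy–Schwarz inequality gives
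$$
\bigl|\mathcal D(\vartheta)\varphi-P\varphi-P[\varphi s^\top](\vartheta-a)\bigr|\le\|\varphi\|_{L^2(P)}\,\rho(\vartheta). \tag{1}
$$
Taking $\varphi=1$ shows that $Ps=0$.

**Lemma B.1 (Sample means).** *Suppose that $U_n:=\sqrt n(\widehat\theta_t-a)\xrightarrow{d}U$. Let $\varphi\in L^2(P)^q$ and $M=P[\varphi s^\top]$, and define $W_n$ by*
$$
\sqrt n\,(P_{t,n}\varphi-P\varphi)=MU_n+W_n .
$$
*Then $(U_n,W_n)\xrightarrow{d}(U,W)$, where $W\sim\mathcal N(0,\operatorname{Cov}_P\varphi)$ is independent of $U$. In particular, $P_{t,n}\varphi\to P\varphi$ in probability.*

*Proof.* Fix $v\in\mathbb R^q$ and put
$$
\xi=v^\top(\varphi-P\varphi),\qquad \sigma^2=P\xi^2,\qquad \kappa=n^{-1/2},\qquad \eta_n=\frac{e^{i\kappa\xi}-1}{\kappa}.
$$
Given $\mathcal F_t$, the characteristic function of $\sqrt n(P_{t,n}\varphi-P\varphi)$ at $v$ equals $(1+c_n/n)^n$, where $c_n=\sqrt n\,\mathcal D(\widehat\theta_t)\eta_n$.

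We have $|\eta_n|\le|\xi|$. Also $\sqrt n\,\rho(\widehat\theta_t)=o_P(1)$, because $U_n$ is tight. Applying (1) to $\eta_n$ therefore gives
$$
c_n=\sqrt n\,P\eta_n+P[\eta_ns^\top]U_n+o_P(1).
$$
Pointwise, $\eta_n\to i\xi$ and $(\eta_n-i\xi)/\kappa\to-\xi^2/2$, and the latter ratio has modulus at most $\xi^2/2$. Since $P\xi=0$ and $Ps=0$, dominated convergence gives $P\eta_n/\kappa\to-\sigma^2/2$ and $P[\eta_ns^\top]\to iv^\top M$. Hence
$$
c_n=-\sigma^2/2+iv^\top MU_n+o_P(1).
$$
Thus $c_n$ is tight. As $(1+c/n)^n\to e^c$ uniformly on bounded subsets of $\mathbb C$,
$$
\mathbb E\bigl[e^{iv^\top W_n}\mid\mathcal F_t\bigr]=e^{-iv^\top MU_n}(1+c_n/n)^n\xrightarrow{P}e^{-\sigma^2/2}. \tag{2}
$$
The left side has modulus at most one, so (2) also holds in $L^1$. Multiplying by the $\mathcal F_t$-measurable factor $e^{iu^\top U_n}$ and taking expectations gives
$$
\mathbb E\,e^{iu^\top U_n+iv^\top W_n}\to e^{-\sigma^2/2}\,\mathbb E\,e^{iu^\top U}.
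$$
Lévy's continuity theorem completes the proof. ∎

Now let $Q$ be an empirical measure or one of the laws $\mathcal D(\vartheta)$. The first-order Taylor remainder of $\ell(z;\cdot)$ at increment $h$ is at most $\beta\|h\|^2/2$, so $\theta\mapsto Q\ell_\theta$ has gradient $Q\nabla\ell_\theta$. This risk is strongly convex, so it has a unique minimizer, at which the gradient vanishes. By the fundamental theorem of calculus,
$$
Q\nabla\ell_\theta=Q\nabla\ell_b+\bar H(Q;b,\theta)(\theta-b),\qquad
\bar H(Q;b,\theta):=\int_0^1Q\nabla^2\ell_{b+\tau(\theta-b)}\,d\tau\succeq\gamma I_d. \tag{3}
$$

**Lemma B.2 (Averaged Hessians).** *Let $Q_n$ be probability measures, possibly random, with $Q_n\varphi\xrightarrow{P}P\varphi$ for each bounded measurable $\varphi$. If $b_n\xrightarrow{P}b$, then $\bar H(Q_n;b,b_n)\xrightarrow{P}P\nabla^2\ell_b$.*

*Proof.* Put $\omega_\delta(z)=\sup_{\|\theta-b\|\le\delta}\|\nabla^2\ell(z;\theta)-\nabla^2\ell(z;b)\|\le2\beta$. By continuity of the Hessian, $\omega_\delta$ is measurable and tends to zero pointwise as $\delta\downarrow0$. Hence $P\omega_\delta\to0$. For fixed $\delta$, with probability tending to one,
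$$
\|\bar H(Q_n;b,b_n)-P\nabla^2\ell_b\|\le Q_n\omega_\delta+\|Q_n\nabla^2\ell_b-P\nabla^2\ell_b\|.
$$
The right side converges in probability to $P\omega_\delta$. Let $\delta\downarrow0$. ∎

#### B.1.2 Proof of Proposition 3.1

Put
$$
b=G(a),\qquad g=\nabla\ell_b,\qquad H=P\nabla^2\ell_b,\qquad M=P[gs^\top], \tag{4}
$$
so that $Pg=0$. Take any sequence $\vartheta_n\to a$, and let $H_n=\bar H(\mathcal D(\vartheta_n);b,G(\vartheta_n))$. By (3) and then (1),
$$
G(\vartheta_n)-b=-H_n^{-1}\mathcal D(\vartheta_n)g=-H_n^{-1}\bigl\{M(\vartheta_n-a)+o(\|\vartheta_n-a\|)\bigr\}.
$$
Since $\|H_n^{-1}\|\le1/\gamma$, we get $G(\vartheta_n)\to b$. By (1), Lemma B.2 applies to $Q_n=\mathcal D(\vartheta_n)$, so $H_n\to H$. The display now shows that $G$ is differentiable at $a$, with $\nabla G(a)=-H^{-1}M$. ∎

#### B.1.3 Proof of CLT for RRM (Theorem 3.2)

We use induction on $t$. At $t=0$ the error is zero. Suppose that $U_n=\sqrt n(\widehat\theta_t-\theta_t)\xrightarrow{d}U\sim\mathcal N(0,V_t)$.

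Use the notation (4) with $a=\theta_t$, so that $b=\theta_{t+1}$. Let $H_n=\bar H(P_{t,n};b,\widehat\theta_{t+1})$. By (3) and Lemma B.1 with $\varphi=g$,
$$
\sqrt n(\widehat\theta_{t+1}-b)=-H_n^{-1}\sqrt n\,P_{t,n}g=-H_n^{-1}(MU_n+W_n).
$$
Since $\|H_n^{-1}\|\le1/\gamma$, the right side is tight, and so $\widehat\theta_{t+1}\xrightarrow{P}b$. By the last assertion of Lemma B.1, Lemma B.2 applies to $Q_n=P_{t,n}$, so $H_n\xrightarrow{P}H$. Slutsky's lemma and Proposition 3.1 give
$$
\sqrt n(\widehat\theta_{t+1}-\theta_{t+1})\xrightarrow{d}\nabla G(\theta_t)\,U-H^{-1}W.
$$
The two terms are independent centered Gaussian vectors. Their covariances are $\nabla G(\theta_t)V_t\nabla G(\theta_t)^\top$ and $\Sigma_{\theta_t}(\theta_{t+1})$, which sum to $V_{t+1}$. ∎

### B.2 Proof of Theorem 4.1

Fix $a$, and now put $g=\nabla\ell_a$, $H=P\nabla^2\ell_a$ and $M=P[gs^\top]$. For any $\vartheta_n\to a$, (3), (1) and Lemma B.2 give
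$$
\begin{aligned}
S(\vartheta_n)-S(a)&=\bar H(\mathcal D(\vartheta_n);a,\vartheta_n)(\vartheta_n-a)+\mathcal D(\vartheta_n)g-Pg\\
&=(H+M)(\vartheta_n-a)+o(\|\vartheta_n-a\|).
\end{aligned}
$$
Thus $\nabla S(a)=H+M$.

For the induction step, take $a=\theta_t$ and suppose that $U_n\xrightarrow{d}U\sim\mathcal N(0,V_t)$. By (3) and the two lemmas,
$$
\begin{aligned}
\sqrt n(\widehat\theta_{t+1}-\theta_{t+1})
&=U_n-\alpha\bar H(P_{t,n};a,\widehat\theta_t)U_n-\alpha(MU_n+W_n)\\
&\xrightarrow{d}(I_d-\alpha\nabla S(\theta_t))U-\alpha W.
\end{aligned}
$$
By independence of $U$ and $W$, the limit is $\mathcal N(0,V_{t+1})$. ∎

### B.3 Proof of Theorem A.1

Assume the claim at round $t$. Use (4) with $a=\theta_t$, and put $M^f=P[g^fs^\top]$ and $\widehat\lambda=\widehat\lambda_{t+1}$.

**Step 1: The two samples.** Let $(W_n,W_n^f)$ be the noise term of Lemma B.1 for $\varphi=(g,g^f)$. Define $\widetilde W_n$ by
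$$
\sqrt n(\widetilde P_{t,N}g^f-Pg^f)=M^fU_n+\widetilde W_n.
$$
For this sample, take $\varphi=g^f$ and $\kappa=\sqrt n/N\to0$ in the proof of Lemma B.1. Only two lines change. The conditional characteristic function becomes $(1+c_n/N)^N$, and $\sqrt n\,P\eta_n=(n/N)P\eta_n/\kappa\to-r\sigma^2/2$. So (2) holds for $\widetilde W_n$ with limit $e^{-r\sigma^2/2}$.

The two samples are independent given $\mathcal F_t$, so their conditional characteristic functions multiply. The last step of that proof then gives
$$
(U_n,W_n,W_n^f,\widetilde W_n)\xrightarrow{d}(U,W,W^f,\widetilde W).
$$
Here $U$, $(W,W^f)$ and $\widetilde W$ are independent centered Gaussian vectors. The pair $(W,W^f)$ has the covariance of $(g,g^f)$ under $P$, and $\widetilde W$ has covariance $r\operatorname{Cov}_P(g^f)$.

**Step 2: The first-order condition.** The PPI objective equals
$$
(1-\widehat\lambda)P_{t,n}\ell_\theta+\widehat\lambda P_{t,n}(\ell_\theta-\ell_\theta^f)+\widehat\lambda\widetilde P_{t,N}\ell^f_\theta,
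$$
so it is $\gamma$-strongly convex. Let $K_n\succeq\gamma I_d$ be its Hessian averaged between $b$ and $\widehat\theta_{t+1}$. In its gradient at $b$, the two terms $M^fU_n$ cancel. Hence
$$
\sqrt n(\widehat\theta_{t+1}-b)=-K_n^{-1}\bigl(MU_n+W_n-\widehat\lambda W_n^f+\widehat\lambda\widetilde W_n\bigr).
$$
The right side is tight, so $\widehat\theta_{t+1}\xrightarrow{P}b$.

Apply Lemma B.2 to $\ell$ under $P_{t,n}$ and to $\ell^f$ under both empirical measures. For $\widetilde P_{t,N}$ we work on the covariate space, where the computation of Step 1 applies to every bounded function and supplies the hypothesis. The two averaged Hessians of $\ell^f$ have the same limit, so $K_n\xrightarrow{P}H$. By Slutsky's lemma, the error converges in distribution to
$$
\nabla G(\theta_t)U-H^{-1}\bigl(W-\lambda_{t+1}W^f+\lambda_{t+1}\widetilde W\bigr)\sim\mathcal N(0,V_{t+1}).\qquad∎
$$
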